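# Undecidability of Stability for Multi-Rigid-Body Fixtures with Prismatic Joints and Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a system of rigid bodies in frictional contact, released at rest under a constant load, has to stay at rest. Pang and Trinkle proposed to settle this by checking that their complementarity problem admits only the zero acceleration. We prove that this test is insufficient, and that no algorithm can replace it, for systems with frictionless prismatic joints (closed loops allowed) and redundant point contacts. The friction coefficient may be any prescribed positive rational number. From each Turing machine we construct a system that passes the test and has a unique acceleration at every state of sustained contact. If the machine is mortal, the system is finite-time stable under inelastic impacts; otherwise it can leave rest with no impact or perturbation. Thus Lyapunov stability of frictional equilibria is undecidable. Whether the system must stay at rest is undecidable even for one fixed mechanism in which only the load varies. If accelerations away from rest need not be unique, this question is $\Pi^0_2$-hard, under the friction pyramid law as well as the cone law.

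**Key Words.** Rigid-body contact, Coulomb friction, fixture, strong stability, Lyapunov stability, undecidability.

## 1 Introduction

A fixture is useful only if the parts placed in it stay where they are put. In the rigid-body model with Coulomb friction, the existence of contact forces that balance the load does not guarantee this, because other admissible forces may accelerate the parts. Pang and Trinkle [15] proved that the model always yields at least one acceleration at rest. They suggested accepting a fixture when every such acceleration is zero, a property later named strong stability [16]. Instantaneous questions of this kind can be computationally hard [2, 14]. They are nevertheless decidable, since they involve finitely many polynomial equations and inequalities.

What the designer needs, however, is a statement about motions. For a planar body on two contacts, strong stability is necessary for Lyapunov stability [13], and growing sequences of impacts are a further source of instability [23]. Várkonyi and Or [24] obtained an almost exact criterion for that system under inelastic impacts. Sufficient conditions for more general systems have been derived from energy functions [9] and sums-of-squares programming [17, 22]. As noted in [22], a general method has not been available.

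The purpose of this paper is to show that there is none. Our systems consist of translating bodies, frictionless prismatic joints that may form closed loops, and redundant point contacts with a common friction coefficient. Their equations have constant coefficients, and no approximation is involved. All of them are strongly stable. We obtain three results.

- It is undecidable whether such a system is finite-time stable under inelastic impacts or can instead leave rest unperturbed (Theorem 2). This holds although the acceleration exists and is unique at every state of sustained contact, so Painlevé's paradox plays no part.
- For one fixed mechanism of this kind, it is undecidable which loads force it to stay at rest (Theorem 3).
- Without uniqueness of accelerations away from rest, the first result holds for one-dimensional slip, where the cone and pyramid laws agree. In that class, even an oracle for the halting problem cannot decide whether a system must stay at rest (Theorem 4).

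The first two results come from a realization theorem (Theorem 1). The friction force at a sliding contact is the product of a normal force and a direction, so a contact can serve as a multiplier. With such multipliers controlling a set of brakes, the ratios of the sliding velocities can follow any polynomial flow on a cube, up to a change of time, while the speed grows at any polynomial rate. The test of [15] inspects the equilibria of this flow. The behavior of the fixture depends on all of its orbits.

## 2 The Fixture Model

Fix a rational friction coefficient $\mu>0$ for the whole paper. A *fixture* consists of a symmetric positive definite inertia matrix $M$, wrench matrices $W_n,W_t,W_o$, and a load vector $f$, all constant and rational. Its configuration $q\in R^d$ obeys

$$M\ddot q=W_nc_n+W_tc_t+W_oc_o+f. \tag{1}$$

Let $w_{in},w_{it},w_{io}$ be the $i$-th columns of the wrench matrices. Contact $i$ has gap $g_i=w_{in}^Tq$, slip velocity $u_i=(w_{it}^T\dot q,\,w_{io}^T\dot q)$, and friction force $c_{iT}=(c_{it},c_{io})$. The contact conditions are

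$$g_i\ge0,\qquad c_{in}\ge0,\qquad g_ic_{in}=0, \tag{2}$$

$$|c_{iT}|\le\mu c_{in},\qquad \mu c_{in}u_i+|u_i|\,c_{iT}=0. \tag{3}$$

An *impact-free motion* has locally absolutely continuous velocity and locally integrable forces, and satisfies (1)–(3) almost everywhere.

A state is *closed* if $g_i=\dot g_i=0$ for all $i$. The *acceleration problem* of [15] at such a state asks for $\ddot q$ and $c$ satisfying (1), (3), and

$$\ddot g_i\ge0,\quad c_{in}\ge0,\quad \ddot g_ic_{in}=0,\qquad \mu c_{in}\dot u_i+|\dot u_i|\,c_{iT}=0\ \text{ if }u_i=0. \tag{4}$$

A perturbation may open contacts, so we also need motions with impacts. In an *inelastic motion* on $[0,T)$, the velocity has locally bounded variation and a prescribed value $\dot q(0-)$, and $c$ is a vector measure. We require the following.

(i) The gaps are nonnegative, and (1) and $|c_{iT}|\le\mu c_{in}$ hold in the sense of measures.

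(ii) The measure $c_{in}$ is concentrated on the times at which $g_i(t)=\dot g_i(t+)=0$.

(iii) Condition (3) holds almost everywhere on each open interval on which $c$ is absolutely continuous.

This class contains the impact-free motions and the motions that obey Moreau's inelastic law [12]. It allows arbitrary tangential impulses within the friction cones.

### Notions of stability

We say that a fixture

- *passes the acceleration test* if every solution of the acceleration problem at $q=\dot q=0$ has $\ddot q=0$, and some solution has every contact force in the interior of its cone;
- is *determinate* if, at every closed state, the acceleration problem has a solution and all its solutions have the same $\ddot q$;
- *collapses* if it has a nonconstant impact-free motion with $q(0)=\dot q(0)=0$, and is *valid* otherwise;
- is *finite-time stable* if there is a constant $C$ such that, for all $\delta\ge0$, every inelastic motion with $|q(0)|\le\delta^2$ and $|\dot q(0-)|\le\delta$ satisfies $|\dot q|\le C\delta$ throughout and $\dot q(t)=0$ for $t>C\delta$.

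Our test is slightly more demanding than that of [15]. A fixture that passes it always admits the motion $q\equiv0$, and validity means that this is its only impact-free motion from rest. With Lyapunov stability of $q=\dot q=0$ understood with respect to inelastic motions, we have

$$\text{finite-time stable}\ \Rightarrow\ \text{Lyapunov stable}\ \Rightarrow\ \text{valid}. \tag{5}$$

### Mechanical realization

All fixtures constructed below have $M=I$. The next result shows that they describe actual mechanisms. Multiplying $f$ by a positive constant only changes the unit of time.

**Proposition 1** *For every fixture with $M=I$, there is a finite system of rigid bodies in $R^3$ under uniform gravity whose equations near $q=0$ are (1)–(3), with a positive multiple of $f$ as the load. The bodies are connected by frictionless prismatic joints, and the contacts are pointed feet on fixed horizontal plates. Only the masses depend on $f$.*

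**Proof.** A *bar* is a body that slides on the ground along the first coordinate axis, which is horizontal. The third axis is vertical. A *carriage* is a body joined to the ground by three prismatic joints in series with independent axes. Two prismatic joints in series, with axes spanning $\nu^\perp$, form a *coupling with normal* $\nu$. It forces the displacements of the two coupled bodies to have the same inner product with $\nu$. No body can rotate.

Begin with $d$ independent bars with displacements $q_1,\dots,q_d$, and regard the ground as a bar with displacement $0$. Suppose that three bars have displacements $\ell_1,\ell_2,\ell_3$, linear in $q$. Couple a new carriage to them with normals $(1,0,0)$, $(1,1,0)$, $(1,0,1)$. Its displacement is $(\ell_1,\ell_2-\ell_1,\ell_3-\ell_1)$. When $\ell_1=0$, a new bar coupled to this carriage with normal $(1,\alpha,\beta)$ has displacement $\alpha\ell_2+\beta\ell_3$. These additions neither constrain $q$ nor add a degree of freedom. Hence every linear form is the displacement of some bar, and every triple of forms is that of some carriage.

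For each contact, build a carriage with displacement $(w_{it}^Tq,w_{io}^Tq,w_{in}^Tq)$ and rest its foot on a plate. Also build carriages with displacements $(0,0,\pm q_i)$ and bars with displacements $q_i\pm q_j$.

Give every body unit mass, and then add mass to the carriages $(0,0,\pm q_i)$ until the gravitational load equals $f$. Multiply all masses by a number $\kappa>0$ so small that $I$ minus the inertia matrix is diagonally dominant with positive diagonal. The quadratic form of this difference is a nonnegative combination of the forms $\dot q_i^2$ and $(\dot q_i\pm\dot q_j)^2$. Adding the corresponding masses to the bars makes the inertia matrix $I$ and leaves the load equal to $\kappa f$.

Since nothing rotates, the locations of the joints and feet do not enter the equations. Place them in disjoint balls, and connect the pieces of each body by thin rods that avoid all other bodies. No further contact then occurs near $q=0$. Q.E.D.

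## 3 Brake Networks

We use fixtures with $M=I$ and $q=(x,z)$. The coordinates $x_j$ are called *sliders*, and we write $v=\dot x$ and $a=\ddot x$. Each contact $k=1,\dots,m$ has a coordinate $z_k$ of its own, and

$$g_k=z_k,\qquad u_k=L_kv+\mu^{-1}\sum_{i>k}b_{ik}\dot z_i .$$

Here $L_k$ is a rational matrix with two rows, and the $b_{ik}$ are rational 2-vectors. The load is $F$ on each slider and $-d_k/\mu$ on $z_k$. Put $p_k=\mu c_{kn}$, and call $\tau_k=-c_{kT}$ the *drag* of contact $k$. Equation (1) becomes

$$a=F\mathbf 1-\sum_kL_k^T\tau_k,\qquad \mu\ddot z_k=p_k-D_k,\qquad D_k\equiv d_k+\sum_{l<k}b_{kl}^T\tau_l . \tag{6}$$

A *signal* is a rational affine function of the drags. Thus the *demand* $D_k$ can be any signal formed from earlier contacts. Its linear part enters the wrench matrices, and its constant term enters only the load.

Call $(\tau_1,\dots,\tau_k)$ *feasible* if $|\tau_l|\le D_l$ for all $l\le k$. By induction, the feasible tuples form a compact set with a computable bound. We always require that $D_k>0$ for all feasible $(\tau_1,\dots,\tau_{k-1})$. This can be arranged by taking $d_k$ large.

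The last contacts, one for each slider, are *brakes*. The others are *sensors*, and they exert on the sliders the force

$$r=-\sum_{\text{sensors}}L_k^T\tau_k .$$

Given signals $S_j$ formed from the sensors, we define brake $j$ by

$$Lv=(v_j,0),\qquad D=F+r_j-S_j,$$

with $F$ so large that $F\ge1+|r_j|+|S_j|$ for all $j$ and all feasible drags. We call the resulting fixture a *brake network*.

For given $v$ and $a$, contact $k$ is *active* if $L_kv$ and $L_ka$ are not both zero. Its *direction* $e_k$ is the unit vector along $L_kv$ if this vector is nonzero, and along $L_ka$ otherwise.

**Lemma 1** *At each closed state of a brake network, the acceleration problem has a solution. In every solution $\ddot z=0$, the drags are feasible, and $\tau_k=D_ke_k$ at each active contact. Moreover,*

$$\begin{array}{ll} a_j=S_j&\text{if }v_j>0,\\ a_j=2F+2r_j-S_j\ge1&\text{if }v_j<0,\\ a_j=0\ \text{ or }\ a_j=S_j>0&\text{if }v_j=0.\end{array} \tag{7}$$

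**Proof.** If the earlier drags are feasible, then $D_k>0$, and (4) and (6) force $p_k=D_k$ and $\ddot z_k=0$. By induction this holds for every $k$. The friction conditions then say exactly that the drags are feasible and that $\tau_k=D_ke_k$ at active contacts.

An active brake has direction $(\pm1,0)$, so $a_j=F+r_j\mp(F+r_j-S_j)$. This gives (7). The case $v_j=0>a_j$ is excluded because it would give $a_j\ge1$.

For existence, let $e$ range over the product of $m$ unit discs. The recursion $\tau_k=D_ke_k$ and (6) define a continuous function $a(e)$. Let $U$ be the subdifferential of the Euclidean norm on $R^2$. Assign to $e$ the product over $k$ of the sets $U(L_kv)$ if $L_kv\ne0$, and $U(L_ka(e))$ if $L_kv=0$. This map has closed graph and nonempty convex values. A fixed point, which exists by Kakutani's theorem, is a solution. Q.E.D.

A *trajectory* is the slider velocity $v(t)$ of an impact-free motion with $z\equiv0$. A Lipschitz curve $v$ is a trajectory if and only if $\dot v(t)$ solves the acceleration problem at $v(t)$ for almost all $t$. Indeed, $L_k\dot v=0$ almost everywhere on the set where $L_kv=0$. Conversely, the drags can be selected as a semialgebraic, hence measurable, function of $(v,a)$.

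For fixed $v$, the drags allowed by (3) with $p_k=D_k$ form a nonempty compact convex set whose graph is closed. So a trajectory starts from every $v$ [5]. The next lemma reduces our questions to the study of trajectories.

**Lemma 2** *(a) A brake network collapses if and only if some trajectory has $v(0)=0$ and $v\ne0$ on an interval $(0,T]$.*

*(b) It is finite-time stable if there is a constant $C$ such that every trajectory that is nonzero on $[0,T]$ satisfies $T+\max_{[0,T]}|v|\le C|v(0)|$.*

**Proof.** Consider an inelastic motion with $|q(0)|\le\delta^2$ and $|\dot q(0-)|\le\delta$. Now $p_k$, $\tau_k$ and $D_k$ are measures. Below, $C$ and $c$ denote positive constants that depend only on the network. We show by induction on $k$ that

$$|\dot z_k(t+)|+p_k([0,t])\le C(\delta+t),\qquad z_k=0\ \text{ and }\ p_k=D_k\ \text{ after time }C\delta. \tag{8}$$

Assume this for the earlier contacts. Then $|D_k|([0,t])\le C(\delta+t)$. After a time $T_0\le C\delta$, the earlier drags have feasible densities, so $D_k$ has a density between $c$ and $C$.

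Put $y(t)=\dot z_k(t+)$. By (ii), $\mu\,dy=-D_k$ on the set where $y\ne0$. Suppose $y(t)>0$, and let $J$ be the largest interval ending at $t$ on which $y>0$. The value of $y$ on entering $J$ is either nonpositive or equal to $\dot z_k(0-)$. Hence $y(t)\le\delta+|D_k|(J)/\mu$. The same argument applies to negative values, so $|y(t)|\le C(\delta+t)$.

If $y(t)>0$ and $t>T_0$, then $J$ cannot begin after $T_0$, because $D_k$ is positive there. Thus $y(t)\le C\delta-c(t-T_0)$. It follows that $y\le0$ after a time $T_1\le C\delta$, and $z_k(T_1)\le C\delta^2$. From then on $z_k$ is nonincreasing, and $\ddot z_k\le-c$ while $z_k>0$. So $z_k$ reaches zero by time $C\delta$ and stays there. The remaining assertions of (8) follow from $p_k=D_k+\mu\,dy$.

By (6) and (8), $|\dot q(t)|\le C(\delta+t)$. After time $C\delta$ all forces have bounded densities, so by (iii) the slider velocity is a trajectory. Taking $\delta=0$ and shifting time proves (a).

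Under the hypothesis of (b), no trajectory can leave the origin, as we see by applying the bound from instants just after its departure. Every trajectory therefore stays of order $|v(0)|$ and vanishes for good within a time of that order. This proves (b). Q.E.D.

## 4 The Friction Cone Case

### A realization theorem

Let $\sigma$ be a signal, and let $\ell,\ell'$ be rational linear forms in $v$. A *multiplier* on $(\ell,\ell')$ with input $\sigma$ is a pair of new sensors. Both have $Lv=(\ell(v),\ell'(v))$, and their demands are $R+\sigma$ and $R-\sigma$ for a sufficiently large constant $R$. If their drags are $\tau^+$ and $\tau^-$, the *output* is the first component of $(\tau^+-\tau^-)/2$.

A *gate* on $(\ell,\ell')$ with input $\sigma$ consists of two multipliers. The first is on $(\ell,0)$, with input $\sigma$ and output $\sigma'$. The second is on $(\ell,\ell')$, with input $(\sigma+\sigma')/2$. The output, activity and direction of the gate are those of the second multiplier. Write $s_+=\max(s,0)$ and

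$$\gamma(\ell,\ell')=\frac{\ell(v)_+}{\sqrt{\ell(v)^2+\ell'(v)^2}} .$$

**Lemma 3** *In any solution of the acceleration problem, an active gate with input $\sigma$ and direction $(e',e'')$ has output $\sigma e'_+$. In particular, the output is $\sigma\gamma(\ell,\ell')$ if $(\ell(v),\ell'(v))\ne0$.*

**Proof.** By Lemma 1, the output is $e'(\sigma+\sigma')/2$. If $e'\ne0$, the first multiplier is active with direction $(\operatorname{sgn}e',0)$, so $\sigma'=\sigma\operatorname{sgn}e'$. Q.E.D.

Let $\mathcal P$ consist of the rational linear combinations of finite products of functions $\lambda_+$, where $\lambda$ is a rational affine function on $R^n$. This is an algebra of locally Lipschitz functions. It contains the rational polynomials, since $\lambda=\lambda_+-(-\lambda)_+$. For each rational box it also contains a *cutoff*: a product of trapezoidal functions, with values in $[0,1]$, that equals $1$ on the box and $0$ outside a prescribed neighborhood.

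We use sliders $0,1,\dots,n$, where $n\ge1$. Let $\Omega$ be the open positive orthant of velocities. On $\Omega$ put $\xi_i=v_i/v_0-2$ for $i=1,\dots,n$, and let

$$K=\{v\in\Omega:\ \xi\in[-1,1]^n\}.$$

**Theorem 1** *Let $X\in\mathcal P^n$ and $\rho\in\mathcal P$. Suppose that $X=0$ and $\rho=-1$ outside $[-1,1]^n$, and that $\rho\le0$ wherever $X=0$. One can compute a determinate brake network that passes the acceleration test and whose trajectories in $K$ satisfy*

$$\frac{d\xi}{ds}=X(\xi),\qquad \frac{dv_0}{ds}=\rho(\xi)v_0,\qquad \frac{dt}{ds}=\frac{v_0}{H(\xi)}, \tag{9}$$

*where $H$ is positive and smooth. For an orbit $\xi(s)$ of $X$, put $\omega(s)=\exp\int_0^s\rho(\xi)$. Then:*

*(a) The network collapses if and only if $\int_{-\infty}^0\omega(s)\,ds<\infty$ for some orbit.*

*(b) It is finite-time stable if there is a constant $C$ such that $\omega(s)\le Ce^{-s}$ for all orbits and all $s\ge0$.*

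*(c) If $X$ and $\rho$ are linear combinations of a fixed finite list of products, their coefficients affect only the load.*

**Proof.** *Construction.* Put $Y_0=\rho$ and $Y_i=(\xi_i+2)\rho+X_i$. Choose rational affine functions $\lambda_1,\dots,\lambda_p$, with repetitions allowed, such that

$$Y_j=\sum_{I\subseteq\{1,\dots,p\}}y_{jI}\prod_{i\in I}(\lambda_i)_+$$

with rational coefficients $y_{jI}$. Let $\ell_i$ be the linear form $v_0\lambda_i(\xi)$. On $\Omega$,

$$\gamma(\ell_i,v_0)=\frac{(\lambda_i)_+}{\sqrt{1+\lambda_i^2}},\qquad \gamma(v_0,\ell_i)=\frac1{\sqrt{1+\lambda_i^2}} .$$

For each pair $(j,I)$, build a chain of gates in which the output of each gate is the input of the next. The first input is the constant $y_{jI}$. The chain begins with a gate on $(\ell_i,v_0)$ for each $i\in I$ and a gate on $(v_0,\ell_i)$ for each $i\notin I$. It continues with a gate on $(v_i,v_k)$ for each ordered pair of distinct sliders, and *the pairs containing $j$ come last*.

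Let $\Theta_j$ be the sum of the outputs of further gates on $(v_j-3v_i,v_j)$, $i\ne j$, each with input $1$. Let $S_j$ be the sum over $I$ of the outputs of the chains $(j,I)$, minus $\Theta_j$. This defines the network. The numbers $y_{jI}$, $R$ and $F$ occur only in the load, which proves (c).

*Accelerations at $v\ne0$.* If $v\in\Omega$, every gate is active. The chains belonging to $j$ then add up to $HY_j$, where

$$H=\prod_{i=1}^p(1+\lambda_i^2)^{-1/2}\prod_{i\ne k}\gamma(v_i,v_k).$$

Suppose that $v\notin\Omega$ and that brake $j$ is active. Then every gate having $v_j$ as one of its two forms is active. One of the last gates in each chain $(j,I)$ has output zero:

- if $v_j>0$, the gate on $(v_i,v_j)$ for some $i$ with $v_i\le0$;
- if $v_j<0$, any gate on $(v_j,v_k)$;
- if $v_j=0$, the gate on $(v_j,v_k)$ for some $k$ with $v_k\ne0$.

All later gates are active, so the chain has output zero. Hence $S_j=-\Theta_j\le0$. By (7), $a_j=0$ whenever $v_j=0$. For $v_j\ne0$ we have shown that

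$$S_j=\mathbf 1_\Omega(v)\,HY_j-\sum_{i\ne j}\gamma(v_j-3v_i,v_j), \tag{10}$$

which depends on $v$ alone.

Let $a$ and $a'$ be two solutions at $v$, with sensor forces $r$ and $r'$. By (7) and (10), $a_j=a_j'$ if $v_j\ge0$, and $a_j-a_j'=2(r_j-r_j')$ if $v_j<0$. The total drag $\tau^++\tau^-$ of a multiplier equals $2R\,Lv/|Lv|$ if $Lv\ne0$, and belongs to $2R\,U(La)$ otherwise. Since $U$ is monotone,

$$|a-a'|^2=2(a-a')^T(r-r')\le0 .$$

The acceleration at $v\ne0$ is therefore unique.

*Behavior inside and outside $K$.* In $K$ we have $v_j\le3v_i$ for all $i,j$. So $\dot v=HY$, which is (9). Outside $K$ we claim that

$$\sum_j\operatorname{sgn}(v_j)\,a_j\le-c\qquad(v\ne0,\ v\notin K) \tag{11}$$

for some constant $c>0$. Each term is nonpositive, because $Y_j=-v_j/v_0$ on $\Omega\setminus K$. A negative $v_j$ contributes at most $-1$. If no component is negative and $\max v_j\ge4\min v_j$, the largest component contributes at most $-1/\sqrt{17}$ by (10). In the remaining case, $v/|v|$ lies in a compact subset of $\Omega$, and slider $0$ contributes at most $-H$. This proves (11).

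The field (10) is locally Lipschitz on $\Omega$, and the cube is invariant under $X$ in both time directions. Also, $K\cup\{0\}$ is closed. Consequently, on an interval where a trajectory is nonzero, it lies either always in $K$ or never in $K$.

*The state of rest.* If $a\ne0$ solves the acceleration problem at $v=0$, then the same acceleration and drags solve it at $v=a$. By (11), $a\in K$. Now $\dot v=v$ and (9) give $X(\xi)=0$ and $\rho(\xi)>0$, contrary to hypothesis. Hence $a=0$ at rest, and the network is determinate.

To obtain interior forces, select for each $j$ one gate of $\Theta_j$, and put $\tau^+=-\tau^-=(\varepsilon,0)$ in its second multiplier, with $\varepsilon>0$ small. Set all other sensor drags to zero. Then $r=0$ and $S_j=-\varepsilon$. Each brake balances its slider with the drag $(F,0)$, while its demand is $F+\varepsilon$. So the network passes the test.

*Proof of (a) and (b).* By (11), a trajectory that leaves the origin lies in $K$. As $\rho$ is bounded, $v_0\to0$ requires $s\to-\infty$. The elapsed time is finite, so (9) shows that $\omega$ is integrable on $(-\infty,0]$.

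Conversely, an orbit with integrable $\omega$ lies in the cube, since $\omega=e^{-s}$ outside it. The bound $|\omega'|\le C\omega$ gives $\omega\to0$ as $s\to-\infty$. Then $v_0=\omega$ and $t=\int_{-\infty}^s\omega/H$ define a trajectory that leaves the origin. Lemma 2(a) yields (a).

Finally, the hypothesis of Lemma 2(b) follows from (11) outside $K$, and from (9) and the bound on $\omega$ inside $K$. Q.E.D.

By dilating $\xi$, we may use any cube $[-B,B]^n$ with $B$ rational in (a)–(c). Given arbitrary $\tilde X\in\mathcal P^n$ and $\tilde\rho\in\mathcal P$, take a cutoff $\chi$ that equals $1$ on $[-B/2,B/2]^n$ and vanishes outside $[-B,B]^n$. Put

$$X=\chi\tilde X,\qquad \rho=\chi\tilde\rho-(1-\chi). \tag{12}$$

An orbit of $X$ is then a piece of an orbit of $\tilde X$, whose time $\tilde s$ satisfies $d\tilde s=\chi\,ds$.

For example, take $B=2$, $\tilde X=(-\xi_2,\xi_1)$ and $\tilde\rho=2|\xi|^2-1$. Then $\rho=-1$ at the zeros of $X$, while $\rho=1$ on the unit circle. The resulting fixture is determinate and passes the acceleration test, yet it collapses. Its velocity spirals out of the origin, so the motion has no initial acceleration for the test to find.

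### Undecidability of stability

A Turing machine is *mortal* if it halts from every configuration, with arbitrary infinite tape contents allowed. Hooper [6] proved that mortality is undecidable. The following encoding is standard [3, 11], and we include it for completeness.

**Lemma 4** *From a Turing machine one can compute disjoint closed rational boxes $A_1,\dots,A_p\subset R^3_+$ and invertible rational affine maps $\phi_k$ whose images $\phi_k(A_k)$ are disjoint boxes in $R^3_+$, with the following property. Let $A=\bigcup A_k$, and let $\phi=\phi_k$ on $A_k$. If the machine is mortal, the orbits of $\phi$ within $A$ have bounded length. Otherwise $A$ contains a two-sided infinite orbit.*

**Proof.** Let the alphabet be $\{0,\dots,b-1\}$, and number the states by nonnegative integers. The maps $P_\alpha(l)=(2\alpha+l)/(2b)$ send $[0,1]$ onto disjoint intervals $I_\alpha\subset[0,1]$. Define the word of $P_\alpha(l)$ to be $\alpha$ followed by the word of $l$. A number in no $I_\alpha$ has the empty word. Every infinite word occurs.

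Let $(2i+l,l')$ represent state $i$, with the word of $l$ written leftwards from the cell before the head and the word of $l'$ written rightwards from the head. Finite words are padded with zeros. For each nonhalting pair of a state $i$ and a scanned symbol $\alpha'$, and each symbol $\alpha$, take the rectangle $(2i+I_\alpha)\times I_{\alpha'}$. On it, a step of the machine acts on each coordinate by an increasing affine map, composed of translations, the maps $P_\beta$ and their inverses.

Number these rectangles $1,\dots,p$, and add a coordinate $h\in[0,1]$ that is sent to $(h+2k)/(2p+1)$ on the $k$-th one. This makes the images disjoint. An infinite forward orbit in $A$ exists if and only if the machine is not mortal. By compactness, arbitrarily long orbits yield a two-sided infinite one. Q.E.D.

**Theorem 2** *From a Turing machine one can compute a determinate fixture that passes the acceleration test, is finite-time stable if the machine is mortal, and collapses otherwise. Hence each of the three properties in (5) is undecidable for determinate fixtures that pass the test.*

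**Proof.** Using cutoffs, extend $\phi$ and its inverse to maps $\phi,\psi$ of $R^3$ with components in $\mathcal P$. Choose a nonnegative $\Delta\in\mathcal P$ whose zero set is $A$. For instance, add up the violations of the inequalities defining each box, and multiply these sums together.

Use the variables $x,y\in R^3$, $k\in R^2$ and $\eta\in R$. Put $\theta=(1-k_1)/2$ and

$$\begin{aligned}E={}&(|k|^2-1)^2+(k_2)_+\big[\Delta(x)+|y-(1-\theta)\psi(x)-\theta\phi(x)|^2\big]\\&+(-k_2)_+\big[\Delta(y)+|x-\theta\psi(y)-(1-\theta)\phi(y)|^2\big].\end{aligned}$$

Let $\tilde X$ be the field

$$\begin{aligned}&k'=(-k_2,k_1),&&\eta'=|\eta|+E,\\&y'=\tfrac12(k_2)_+\big(\phi(x)-\psi(x)\big),&&x'=\tfrac12(-k_2)_+\big(\phi(y)-\psi(y)\big).\end{aligned}$$

It has no zeros, since $E\ge1$ when $k=0$. Choose $B\ge2$ with $A\subset[-B/2,B/2]^3$, and apply (12) with $\tilde\rho=1$. Then $\rho=2\chi-1$, which equals $-1$ at every zero of $X$. So Theorem 1 applies.

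Suppose that $(x^i)$ is a two-sided orbit in $A$. Take $k=(\cos s,\sin s)$ and $\eta=0$, so that $\theta'=k_2/2$. Set

$$\begin{array}{lll}x=x^{2i},&y=(1-\theta)x^{2i-1}+\theta x^{2i+1}&\text{for }2i\pi\le s\le(2i+1)\pi,\\ y=x^{2i+1},&x=\theta x^{2i}+(1-\theta)x^{2i+2}&\text{for }(2i+1)\pi\le s\le(2i+2)\pi.\end{array}$$

This is an orbit of $\tilde X$ on which $E=0$ and $\chi=1$. Thus $\omega=e^s$, and the fixture collapses.

Now suppose that the machine is mortal. We claim that the orbit segments of $\tilde X$ contained in $[-B,B]^9$ have duration at most some $T$. If not, compactness gives a bounded orbit defined for all time. On it $\eta'\ge|\eta|$, so a positive value of $\eta$ would grow without bound forwards, and a negative value would do so backwards. Hence $\eta\equiv0$ and $E\equiv0$, and in particular $|k|=1$.

During each half-turn with $k_2>0$, the vector $x$ is then a constant element of $A$, and $y$ ends at $\phi(x)$. During each half-turn with $k_2<0$, the vector $y$ is a constant element of $A$, and $x$ ends at $\phi(y)$. This gives an infinite orbit of $\phi$ in $A$, a contradiction.

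The claim implies $\int_0^s\chi\le T$ on every orbit of $X$. Thus $\omega(s)\le e^{2T-s}$, and the fixture is finite-time stable. The last assertion follows from (5) and Hooper's theorem. Q.E.D.

### A fixed mechanism

The size of the fixture in Theorem 2 grows with the machine. For validity, one mechanism is enough. We use the Davis–Putnam–Robinson–Matiyasevich theorem [10]: there is an integer polynomial $P(N,\nu_1,\dots,\nu_r)$ such that

$$\mathcal H=\{N\in\mathbb N:\ P(N,\nu)=0\text{ for some }\nu\in\mathbb Z^r\}$$

is recursively enumerable but not recursive. After replacing $P$ by $P^2+(\nu_{r+1}-1)^2$, we may assume that $P(N,0)\ne0$ for all $N$. The unknowns $\nu_k$ will be frequency ratios, and resonance will detect whether they are integers.

**Theorem 3** *There are fixed matrices $M,W_n,W_t,W_o$ and a computable sequence of loads $f_N$ such that each resulting fixture is determinate and passes the acceleration test, and the $N$-th fixture collapses if and only if $N\in\mathcal H$.*

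**Proof.** The variables are the real and imaginary parts of $\zeta_0,\dots,\zeta_r\in\mathbb C$, together with $\alpha\in R^r$ and $\beta\in R$. Let $D$ be the degree of $P$. Put

$$w=\beta^{2D+2}\,|1-\zeta_0|^2(1-|\zeta_0|^2)^2,\qquad \nu=\alpha/\beta,\qquad \Pi(\zeta)=\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$

Where $w\ne0$, consider the rotation

$$\zeta_0'=i\zeta_0,\qquad \zeta_k'=i\nu_k\zeta_k\quad(1\le k\le r),\qquad \alpha'=0,\qquad\beta'=0, \tag{13}$$

and the function

$$G=\frac12-P(N,\nu)^2+\sum_{k=1}^r\Big(2\,\Pi(\zeta_0)\operatorname{Re}\zeta_k-|\zeta_k|^2-1\Big).$$

Let $\tilde X$ be $w$ times the field (13), and let $\tilde\rho=wG$. These extend to rational polynomials that vanish where $w=0$, and their degrees are bounded independently of $N$. Define $X$ and $\rho$ by (12) with $B=2$.

We first compute the time average $\bar G$ of $G$ along (13). For $\zeta_0=Re^{i\theta}$ with $R\ne1$, the Poisson kernel has the absolutely convergent expansion

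$$\Pi(\zeta_0)=\pm\sum_{m\in\mathbb Z}\kappa^{|m|}e^{im\theta}.$$

Here $\kappa=R$ and the sign is plus if $R<1$, while $\kappa=1/R$ and the sign is minus if $R>1$. So the average of $\Pi(\zeta_0)\operatorname{Re}\zeta_k$ is at most $|\zeta_k|$, and it is zero unless $\nu_k$ is an integer. The $k$-th summand of $G$ therefore has average at most $0$, and at most $-1$ if $\nu_k\notin\mathbb Z$. Hence

$$\bar G\le-\tfrac12\quad\text{unless }\nu\in\mathbb Z^r\text{ and }P(N,\nu)=0. \tag{14}$$

Next we check that $\rho\le0$ at the zeros of $X$. This is clear where $\chi w=0$. At any other zero, $\zeta_0=0$ and $\nu_k\zeta_k=0$ for all $k$, and $G=\bar G$. If $G>0$, then $P(N,\nu)=0$ by (14). So $\nu\ne0$, and some $\zeta_k$ vanishes. Its summand equals $-1$, which forces $G<0$, a contradiction. Theorem 1 thus applies, and by part (c) only the load depends on $N$.

Let $N\notin\mathcal H$. An orbit of $X$ with $\chi w=0$ is constant and has $\rho\le0$. On any other orbit, $\int_s^0\rho$ is at most the integral of $G$ over the corresponding backward segment of (13). By (14), these integrals are bounded above for $s\le0$. In both cases $\omega$ is bounded away from zero on $(-\infty,0]$, so the fixture is valid.

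Let $N\in\mathcal H$, with integer solution $\nu$. Take $\beta=1/\|\nu\|_\infty$ and $\alpha=\beta\nu$, and start from $\zeta_0=\kappa\in(0,1)$ and $\zeta_1=\dots=\zeta_r=1$. Then

$$\bar G=\tfrac12+2\sum_k\big(\kappa^{|\nu_k|}-1\big),$$

which is positive for $\kappa$ near $1$. On this orbit $\chi=1$, and $w$ lies between two positive constants. So $\omega$ decays exponentially as $s\to-\infty$, and the fixture collapses. Q.E.D.

By Proposition 1, these fixtures can all be built from parts of the same shapes, with only the masses changed.

**Corollary 1** *On determinate fixtures that pass the acceleration test, no algorithm halts on exactly the valid ones, and no algorithm halts on exactly those that collapse.*

**Proof.** The complement of $\mathcal H$ is not recursively enumerable, so Theorem 3 gives the first assertion. By compactness, a mortal machine has a uniform bound on its running time, so mortality is recursively enumerable. By Hooper's theorem its complement is not, and Theorem 2 gives the second assertion. Q.E.D.

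In particular, any sound system of finite, mechanically checkable certificates of validity must miss some valid fixtures.

## 5 The Case of One-Dimensional Slip

We now require $W_o=0$, as in planar problems. Then $c_o$ does not enter (1), and the cone law and the pyramid law of [15] allow the same motions. The gates of Section 4 are no longer available. We replace them by the freedom of the friction force at a sticking contact, and so give up determinacy.

A *rule* is a pair $(A,\Phi)$, where $A\subseteq R^d_+$ is a rational polyhedral cone and $\Phi$ is an invertible rational matrix with $\Phi A\subseteq R^d_+$. A *run* of a finite set of rules is a sequence of nonzero vectors in which, at each step, $x^i\in A$ and $x^{i+1}=\Phi x^i$ for some rule.

**Proposition 2** *From a finite set of rules one can compute a fixture with $W_o=0$ that passes the acceleration test and has the following properties. It collapses if and only if there is a run $(x^i)_{i\le0}$ with $\sum|x^i|<\infty$. It is finite-time stable if the runs have bounded length.*

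**Proof.** *Runs as curves.* Form a directed graph with one triangle for each rule, the triangles sharing only one vertex, called the hub. In each triangle, label the edge leaving the hub by the rule, and label the other two edges by $(R^d_+,I)$. Give each vertex $P$ a register $y_P\in R^d$, and let $y\in R^n$ collect all the registers.

For an edge $e$ from $P$ to $Q$ with label $(A,\Phi)$, let $Z_e$ be the cone on which all other registers vanish and

$$y_P\ge0,\qquad y_Q\ge0,\qquad \Phi^{-1}y_Q\ge0,\qquad y_P+\Phi^{-1}y_Q\in A .$$

For each standard basis vector $\epsilon$ of $R^d$, let $V_{e\epsilon}$ have $-\epsilon$ in register $P$, $\Phi\epsilon$ in register $Q$, and zeros elsewhere. Call a Lipschitz curve $y$ *legal* if almost everywhere

$$\dot y\in\operatorname{conv}\{V_{e\epsilon}:\ y\in Z_e\}.$$

Consider a legal curve on a compact interval where $y\ne0$. At each time, one or two registers are nonzero. While two are nonzero, only one edge applies. Then $x=y_P+\Phi^{-1}y_Q$ is constant, and $\|y_P\|_1$ decreases and $\|\Phi^{-1}y_Q\|_1$ increases at unit rate. Unless it is cut off by an end of the interval, such a *transfer* leads from $(x,0)$ to $(0,\Phi x)$ in time $\|x\|_1$. Throughout it, $|y|$ is comparable to $|x|$.

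The times at which only one register is nonzero form a null set. Indeed, at almost all such times the other registers have zero derivative. But an edge with positive weight changes the register at its other end, and distinct edges at a vertex have distinct other ends.

Since the durations of complete transfers are bounded below, the curve consists of finitely many consecutive transfers. The contents of the hub at its successive visits form a run. Conversely, every run is traced by a legal curve, with transfers $((1-\theta)x,\theta\Phi x)$, $0\le\theta\le1$.

It follows that a legal curve can leave the origin if and only if a summable run $(x^i)_{i\le0}$ exists. If the runs have bounded length, then the duration and the size of any nonzero legal curve are at most $C|y(0)|$.

*The network.* Index the pairs $(e,\epsilon)$ by $\alpha$, and describe the corresponding cone $Z_\alpha$ by finitely many inequalities $\ell(y)\le0$, $\ell\in\Lambda_\alpha$. Take a slider with velocity $v_0$ and further sliders with velocities

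$$v_0+y_i\ \ (1\le i\le n),\qquad v_0+\eta_{\alpha\ell}\ \ (\ell\in\Lambda_\alpha),\qquad v_0+\eta_0,\qquad v_0+\eta .$$

This defines linear coordinates on the space of velocities. Let $\mathcal E$ consist of the forms $\eta_{\alpha\ell}$, $\eta_0$, $\eta$ and $v_0-\mathbf 1^Ty$.

For a linear form $\ell$, a sensor with $Lv=(\ell(v),0)$ and demand $1$ provides the signal $[\ell]=(1+\tau')/2$, where $\tau'$ is the first component of its drag. By (3), $[\ell]$ equals $1$ if $\ell(v)>0$, equals $0$ if $\ell(v)<0$, and may take any value in $[0,1]$ if $\ell(v)=0$. Every occurrence of a bracket below uses a separate sensor. Let $\lambda_\alpha$ and $\sigma_{\alpha\ell}$ be separate signals of the form $[0]$, and put

$$\mathcal A=\sum_{\ell\in\mathcal E}\big([\ell]+[-\ell]\big)+\sum_{i,j}[v_i-2v_j],$$

where $i$ and $j$ range over all sliders, including $i=j$. Choose the signals $S_j$ so that $\dot v=S$ reads

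$$\begin{aligned}&\dot y=\sum_\alpha\lambda_\alpha V_\alpha,\qquad \dot v_0=\mathbf 1^T\sum_\alpha\lambda_\alpha V_\alpha-\Gamma\mathcal A,\qquad \dot\eta=\mathcal A,\\&\dot\eta_0=\sum_\alpha\lambda_\alpha-1,\qquad \dot\eta_{\alpha\ell}=\lambda_\alpha+\sigma_{\alpha\ell}+[\ell]-1 .\end{aligned} \tag{15}$$

Each $S_j$ is a bounded signal independent of $\Gamma$, minus $\Gamma\mathcal A$. Choose $\Gamma$ so large that $\mathcal A\ge1$ implies $S_j\le-1$ for all $j$. By (7), every moving slider then loses speed at rate at least $1$ whenever $\mathcal A\ge1$. Only first components of drags and slips have been used, so $W_o=0$.

*Trajectories.* Consider a trajectory on an interval where $v\ne0$, and again let $\Omega$ be the open positive orthant. Near a nonzero point outside $\Omega$, some $v_i-2v_j$ is positive. There $\mathcal A\ge1$, and every $|v_j|$ is nonincreasing. Thus the trajectory cannot enter $\Omega$ from outside.

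Inside $\Omega$, equations (15) hold and $\eta$ is nondecreasing. Therefore

$$J=\{t:\ v(t)\in\Omega,\ \eta(t)=0\}$$

is an interval, possibly empty. Outside $J$ we have $\mathcal A\ge1$, so $\|v\|_1$ decreases at rate at least $1$.

In the interior of $J$, $\mathcal A=\dot\eta=0$ almost everywhere. Hence all forms in $\mathcal E$ vanish there, and so do their derivatives. By (15), the $\lambda_\alpha$ add up to $1$, and $\lambda_\alpha=0$ unless $y\in Z_\alpha$. So $y$ is legal, $v_0=\mathbf 1^Ty$, and $|v|$ is comparable to $|y|$.

Conversely, every nonzero legal curve gives a trajectory on which the forms in $\mathcal E$ vanish. Along it $v\in\Omega$ and $v_i\le2v_j$, so we can take $\mathcal A=0$. We let $\lambda_\alpha$ be measurable weights of the convex combination, put $[\ell]=0$ when $\ell\le0$, and choose $\sigma_{\alpha\ell}=1-\lambda_\alpha-[\ell]$.

Every nonzero trajectory thus consists of at most three phases: braking, a legal curve, and braking again. One that leaves the origin must begin with the legal phase. The two asserted properties now follow from Lemma 2.

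It remains to check the test. A nonzero acceleration $a$ at rest would give the trajectory $v=ta$, and hence a legal ray leaving the origin. This is impossible, because some register decreases during each transfer. Finally, set all sensor drags to zero at rest. Then $r=0$ and $\mathcal A\ge1$, so each brake has demand at least $F+1$ and needs only the drag $(F,0)$. Q.E.D.

A counter machine has finitely many states and finitely many counters with values in $\mathbb N$. It can increment a counter, test one for zero, and decrement a positive one. Kurtz and Simon [8] proved that the set of counter machines that halt from every configuration is $\Pi^0_2$-complete. In particular, this set cannot be decided with an oracle for the halting problem.

**Theorem 4** *Consider fixtures with $W_o=0$ that pass the acceleration test but need not be determinate. Under either the cone law or the pyramid law:*

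*(a) From a Turing machine one can compute such a fixture that is finite-time stable if the machine is mortal and collapses otherwise.*

*(b) Validity of such fixtures is $\Pi^0_2$-hard.*

**Proof.** (a) For each box in Lemma 4, take the cone generated by $A_k\times\{1\}$ and the linear map that sends $(x,1)$ to $2(\phi_k(x),1)$. If the machine is mortal, the runs have bounded length. Otherwise a two-sided orbit $(x^i)$ gives the summable run $2^i(x^i,1)$, $i\le0$. Apply Proposition 2.

(b) Write a configuration of a counter machine as a nonnegative integer vector $x$ whose entry $x_0$ is the state. Each branch of an instruction adds an integer vector $\delta$ to $x$. It is guarded by a condition $x_0=i$ and possibly by a condition $x_j=0$ or $x_j\ge1$. Taking integer parts preserves these guards and commutes with the additions. So an infinite computation on nonnegative real vectors yields one on integer vectors.

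On the cone of nonnegative triples $(x,h,R)$ with $R\ge h+\|x\|_1$, allow the following moves, provided that the result stays in the cone:

$$(x,h,R)\mapsto\Big(\frac{x+h\delta}2,\ \frac h2,\ R\Big),\qquad (x,h,R)\mapsto(x,h,R-h).$$

There is one move of the first kind for each branch. It is subject to the homogenized guards $x_0=ih$ and, where present, $x_j=0$ or $x_j\ge h$. All moves are invertible linear maps restricted to polyhedral cones. Take their inverses as rules. By Proposition 2, the fixture collapses if and only if the moves generate an infinite summable sequence of nonzero triples.

In such a sequence, $R$ is positive and tends to zero. Hence $h$ never vanishes, since otherwise $R$ would be constant from then on. As $h\to0$, infinitely many moves are of the first kind. The vectors $x/h$ then form an infinite computation.

Conversely, let $(x^i)_{i\ge0}$ be an infinite computation. Choose an integer $C\ge1$ with $1+\|x^i\|_1\le C+i$ for all $i$. One move of the first kind, followed by $C+i-1$ moves of the second kind, leads from

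$$2^{-i}(x^i,1,C+i)\qquad\text{to}\qquad 2^{-i-1}(x^{i+1},1,C+i+1).$$

The resulting sequence is summable, because $\sum(C+i)^22^{-i}<\infty$. Thus the fixture is valid if and only if the machine halts from every configuration. Q.E.D.

## 6 Concluding Remarks

We have shown that, for mechanisms with frictionless prismatic joints and Coulomb contacts, no algorithm decides whether an equilibrium persists or whether it is Lyapunov stable. Under the cone law, this remains so when the acceleration problem of [15] has a unique acceleration at every closed state. The obstruction is therefore separate from the familiar failures of existence and uniqueness in that problem.

The closest earlier result on friction that we know is due to Reif and Sun [19]. They proved that a motion planning problem for frictional linkages is undecidable. Their problem concerns reaching a target configuration, whereas ours concerns the uncontrolled dynamics arbitrarily near an equilibrium. Nonunique frictional motions were exhibited by Ballard and Basseville [1] with a smooth time-dependent load, in a model for which they proved uniqueness under analytic loads. Our loads are constant.

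Outside mechanics, stability is known to be undecidable for piecewise affine and saturated linear systems [3, 4], for hybrid systems [18], and, recently, for homogeneous polynomial vector fields [7, 21]. The use of Hooper's theorem for stability questions comes from [3, 4], and the detection of integers by trigonometric functions goes back at least to Richardson [20]. The new ingredient here is the exact realization of such dynamics by passive Coulomb contacts, with control of the motion at all other velocities and after the contacts have been opened.

Several questions are left open. Our constructions use frictionless joints, and we do not know whether the results hold for loose parts with friction at every contact. The contacts are redundant, so the case in which the matrix $A$ of [15] is positive definite is not covered. The reductions rely on exact data and do not exclude a method that succeeds for almost all fixtures. Finally, we have not estimated the number of contacts in Theorem 3. It would be of interest to know whether validity is decidable for a single rigid part.
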